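\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,semicolon]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\hI}{\hat{I}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ra}{\texttt{R1}}
\newcommand{\Rb}{\texttt{R2}}
\newcommand{\Rc}{\texttt{R3}}
\newcommand{\Na}{\texttt{N1}}
\newcommand{\Nb}{\texttt{N2}}
\newcommand{\Nc}{\texttt{N3}}
\newcommand{\pf}[1]{\noindent\emph{\textbf{#1}}}

\title{A Short Proof of the Variance Ranking in\\ Generalized Multiple Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple importance sampling (MIS) estimates an integral with samples from several proposal densities, and these samples can be drawn and weighted in different ways. The main theorem of Elvira, Martino, Luengo and Bugallo ranks four of the resulting schemes by variance. In this paper, we prove that theorem from the law of total variance alone, applied to one sample and the index of its proposal. No second moment is computed and no inequality between densities is used. The two remaining schemes of their framework are then ranked by applying the theorem conditionally, which replaces a combinatorial calculation of Mukerjee and Elvira. Finally, a running example shows that the one inequality previously established only for two proposals is false in general.
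\end{abstract}

\section{Introduction}

Importance sampling (IS) approximates an integral with respect to a target probability density function (pdf) by a weighted average of samples from a proposal pdf. A single good proposal is often hard to find, and \emph{multiple} importance sampling (MIS) therefore uses several \citep{Veach95,Hesterberg95,Owen00}. One must then decide how the proposals are selected and which of them appear in each weight.

\citet{Elvira19} organized these choices into six schemes, three with replacement ($\Ra$, $\Rb$, $\Rc$) and three without ($\Na$, $\Nb$, $\Nc$). Their main result, Theorem 6.1, orders the variances of $\Ra$, $\Na$, $\Rc$ and $\Nc$ for any number $N$ of proposals. Parts of this ordering are also derived in \citep{Veach97,Sbert19,Klebanov26}. A companion result, Theorem 6.2, places $\Rb$ and $\Nb$ when $N=2$. \citet{Mukerjee22} found that a term had been omitted from the variance of $\Nb$, so that the equality between $\Rb$ and $\Nb$ asserted in that theorem can fail. They extended its inequalities to all $N$, except for the comparison of $\Rb$ with $\Nc$, which they left open.

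In this paper, we obtain all the valid relations from one random variable, namely a sample weighted by its own randomly selected proposal. Its conditional mean given the index is a constant, and its conditional mean given the sample is the mixture-weighted term. With these two facts, each of the three relations in the main theorem is the law of total variance. The ingredients, Rao--Blackwellization and stratification, are classical. Our contribution is to arrange them so that the variance formulas and algebraic inequalities of the earlier proofs are no longer needed.

Section \ref{sec_problem} fixes the notation, and Section \ref{sec_schemes} describes the schemes and a running example. Section \ref{sec_variance} states the theorems, compares the argument with earlier ones, and continues the example. Section \ref{sec_conclusions} concludes. Appendix \ref{app} contains the complete proofs.

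\section{Problem Statement and Background}
\label{sec_problem}

Let $\pi$ be a target density on $\mathbb{R}^{d_x}$ with normalizing constant $Z$, and let $g$ be square integrable with respect to $\pi$. The quantity to be estimated is
\begin{equation}
I=\int u(\x)\,d\x,\qquad u(\x)=\frac{\pi(\x)g(\x)}{Z}.
\end{equation}
As usual in IS, every proposal pdf $q$ is positive wherever $u\neq0$, and we set $0/0=0$, so that $(u/q)\,q=u$ everywhere.\footnote{This condition is implicit in \citep{Elvira19}, where the proposals are cancelled in the proofs of unbiasedness. It cannot be dropped: if $q_1,q_2$ have disjoint supports and $u=q_1$, the estimator $\Na$ defined below is constant and $\Ra$ is not.} Mixtures of proposals inherit this property. For a single sample $\X\sim q$, we have
\begin{equation}
\E\left[\frac{u(\X)}{q(\X)}\right]=I,
\qquad\text{and we write}\qquad
V(q)=\Var\left(\frac{u(\X)}{q(\X)}\right).
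\label{eq_single}
\end{equation}

\section{Multiple Importance Sampling Schemes}
\label{sec_schemes}

Let $q_1,\ldots,q_N$ be proposal pdfs, not necessarily distinct, and let $\psi=\frac1N\sum_{k=1}^Nq_k$ be their mixture. The definitions and labels below follow \citep{Elvira19}.

\subsection{Selection of the proposal pdfs}

Indexes $J_1,\ldots,J_N$ are selected in one of three ways:
\begin{itemize}
\item[$\mathcal{S}_1$:] independently and uniformly from $\{1,\ldots,N\}$;
\item[$\mathcal{S}_2$:] as a uniformly random permutation of $\{1,\ldots,N\}$;
\item[$\mathcal{S}_3$:] deterministically, with $J_n=n$.
\end{itemize}
Given the indexes $J_{1:N}$, the samples $\X_n\sim q_{J_n}$ are drawn independently.

\subsection{Weighting functions}

Each scheme gives $\X_n$ a weight $\pi(\X_n)/\varphi_n(\X_n)$, and its estimator is
\begin{equation}
\hI=\frac1N\sum_{n=1}^N\frac{u(\X_n)}{\varphi_n(\X_n)}.
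\label{eq_estimator}
\end{equation}
Table \ref{table_schemes} lists the six cases. Running $\Na$ or $\Nc$ with $\mathcal{S}_2$ only shuffles the terms of Eq. \eqref{eq_estimator}, which does not change the distribution of $\hI$.

\begin{table}[ht]
\centering
\caption{Sampling procedure and weight denominator of the six schemes.}
\label{table_schemes}
\smallskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c||c|c|c|}
\hline
Scheme & Sampling & $\varphi_n$ & Scheme & Sampling & $\varphi_n$\\
\hline\hline
$\Ra$ & $\mathcal{S}_1$ & $q_{J_n}$ & $\Na$ & $\mathcal{S}_3$ & $q_n$\\
\hline
$\Rb$ & $\mathcal{S}_1$ & $\frac1N\sum_{k=1}^Nq_{J_k}$ & $\Nb$ & $\mathcal{S}_2$ & $\lambda_n=\frac{1}{N-n+1}\sum_{k\notin\{J_1,\ldots,J_{n-1}\}}q_k$\\
\hline
$\Rc$ & $\mathcal{S}_1$ & $\psi$ & $\Nc$ & $\mathcal{S}_3$ & $\psi$\\
\hline
\end{tabular}
\end{table}

\subsection{Running example}
\label{sec_example}

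Let $N\geq2$ and $\varepsilon=1/(N^2+1)$. The target equals $1-\varepsilon$ on $(0,1)$, $\varepsilon$ on $(1,2)$, and zero elsewhere. We take $g=1$, so that $u=\pi$ and $I=1$. The proposals are $q_1=\cdots=q_{N-1}=\pi$ and the reflection $q_N(x)=\pi(2-x)$.

\section{Variance Analysis of the Schemes}
\label{sec_variance}

We assume only that every $V(q_k)$ is finite. Since $\hI_{\Na}$ has independent terms, this is the same as $\Var(\hI_{\Na})<\infty$. The first result is the main theorem of \citep{Elvira19}.

\begin{theorem}
\label{theorem_1}
For every $N$, $\pi$ and $g$, and all proposals $q_1,\ldots,q_N$ with $V(q_k)<\infty$, the estimators of $\Ra$, $\Na$, $\Rc$ and $\Nc$ are unbiased, and
\[
\Var(\hI_{\Ra})=\Var(\hI_{\Na})\geq\Var(\hI_{\Rc})\geq\Var(\hI_{\Nc}).
\]
\end{theorem}
\pf{Proof:} Given in Appendix \ref{app_t1}. \qed

\medskip
The second result is the companion theorem, as corrected and extended in \citep{Mukerjee22}.

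\begin{theorem}
\label{theorem_2}
Under the same assumptions, the estimators of $\Rb$ and $\Nb$ are unbiased, and
\[
\Var(\hI_{\Ra})\geq\Var(\hI_{\Rb}),\qquad
\Var(\hI_{\Na})\geq\Var(\hI_{\Nb})\geq\Var(\hI_{\Rc}).
\]
If $N=2$, then
\begin{equation}
\Var(\hI_{\Rb})=\frac{\Var(\hI_{\Na})+\Var(\hI_{\Nc})}{2},\qquad
\Var(\hI_{\Nb})=\frac{\Var(\hI_{\Na})+\Var(\hI_{\Rc})}{2},
\label{eq_midpoints}
\end{equation}
and both lie between $\Var(\hI_{\Nc})$ and $\Var(\hI_{\Na})$.
\end{theorem}
\pf{Proof:} Given in Appendix \ref{app_t2}. \qed

\medskip
The proof of Theorem \ref{theorem_1} uses $\Ra$ as a bridge. The scheme $\Na$ has no random index that could be averaged out. Making the index random turns it into $\Ra$, and this costs nothing because every proposal gives the same mean $I$. Averaging the index out of the weight then gives $\Rc$, and fixing the index again gives $\Nc$. Each of the last two steps discards one term of a variance decomposition.

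\subsection{Connection with earlier proofs}

\citet{Elvira19} derive an integral formula for each of the four variances in Theorem \ref{theorem_1}. They match two of the formulas, and compare the others by the arithmetic--harmonic mean and Cauchy--Schwarz inequalities. \citet[Section 2.2]{Sbert19} obtain a chain that covers $\Ra$, $\Rc$ and $\Nc$ from Cauchy--Schwarz and an optimality theorem of \citet[Theorem 9.4]{Veach97}. The shortest earlier proof that we know is contained in \citep[Theorem 4.2]{Klebanov26}, which also treats mixture targets but does not include $\Ra$. There, $\Rc$ is compared with $\Nc$ by the textbook stratification argument, which we keep unchanged. The scheme $\Na$ is compared with $\Rc$ by writing out both second moments and applying the Engel form of Cauchy--Schwarz to the integrands. Our proof removes these formulas and this second tool: the identity behind stratification gives that comparison as well, together with the equality for $\Ra$. The view of mixture weights as a Rao--Blackwellization, on which this relies, is taken from \citep[Section 5.1]{Douc07}; see also \citep{Medina19}.

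The saving is larger for Theorem \ref{theorem_2}. \citet{Mukerjee22} compute the variance of $\Nb$ in six steps, conditioning on the whole permutation and counting subsets, and then return to the algebraic inequalities. We condition on the past instead, as is customary in adaptive IS \citep{Delyon18}, and reuse Theorem \ref{theorem_1}. Their Step 5 contains a similar orthogonality argument for the conditional means. For $\Rb$, the conditioning on the indexes and the first identity in Eq. \eqref{eq_midpoints} are already in \citep{Elvira19}. The second identity is equivalent to Eq. (8) of \citep{Mukerjee22}.

\subsection{Running example: Limits of the ranking}
\label{sec_limits}

The example of Section \ref{sec_example} is not needed for the theorems, but it explains the form of Theorem \ref{theorem_2}. For $N=2$, its exact variances are as follows (Appendix \ref{app_example}).
\begin{center}
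\begin{tabular}{|c||c|c|c|c|c|}
\hline
Scheme & $\Ra$, $\Na$ & $\Nb$ & $\Rb$ & $\Rc$ & $\Nc$\\
\hline
Variance & $0.5625$ & $0.37125$ & $0.33885$ & $0.18$ & $0.1152$\\
\hline
\end{tabular}
\end{center}
This confirms that the equality $\Var(\hI_{\Rb})=\Var(\hI_{\Nb})$ in \citep[Theorem 6.2]{Elvira19} is false. Every other relation in that theorem is contained in Theorems \ref{theorem_1} and \ref{theorem_2}.

The inequality $\Var(\hI_{\Rb})\geq\Var(\hI_{\Nc})$ was conjectured for all $N$ in \citep{Elvira19,Mukerjee22}. The next result, which to our knowledge is new, shows that it fails for all sufficiently large $N$.

\begin{proposition}
\label{prop_counter}
In the running example, $\Var(\hI_{\Rb})/\Var(\hI_{\Nc})\to1-e^{-1}$ as $N\to\infty$.
\end{proposition}
\pf{Proof:} Given in Appendix \ref{app_example}. \qed

\section{Conclusions}
\label{sec_conclusions}

We have reduced the ranking of $\Ra$, $\Na$, $\Rc$ and $\Nc$ to two conditional means of one weighted sample. Because the ranking holds for every list of proposals, it also applies to the random lists that occur in $\Rb$ and $\Nb$, and no further inequality is required for those schemes. The scheme $\Nc$ has the smallest variance of the six when $N=2$. For larger $N$ it can be outperformed, but only by $\Rb$.

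\appendix

\section{Variance analysis of the MIS estimators}
\label{app}

We use the law of total variance: for a square integrable random variable $T$ and any random element $G$,
\begin{equation}
\Var(T)=\E[\Var(T|G)]+\Var(\E[T|G]).
\label{eq_total}
\end{equation}

\subsection{Proof of Theorem \ref{theorem_1}}
\label{app_t1}

Draw $J$ uniformly from $\{1,\ldots,N\}$, then draw $\X\sim q_J$, and set
\[
Y=\frac{u(\X)}{q_J(\X)},\qquad W=\frac{u(\X)}{\psi(\X)}.
\]

\begin{proposition}
\label{prop_means}
$\E[Y|J]=I$ and $\E[Y|\X]=W$.
\end{proposition}
\pf{Proof:} The first identity is Eq. \eqref{eq_single}. The second is Bayes' rule: wherever $\psi(\x)>0$,
\[
\E[Y|\X=\x]=\sum_{k=1}^N\frac{u(\x)}{q_k(\x)}\cdot\frac{q_k(\x)}{N\psi(\x)}=\frac{u(\x)}{\psi(\x)}.
\tag*{$\square$}
\]

\pf{Proof of Theorem \ref{theorem_1}.} The variable $Y$ has mean $I$ and, by assumption, is square integrable. The same then holds for $W=\E[Y|\X]$. The estimator $\hI_{\Ra}$ averages $N$ independent copies of $Y$, whereas $\hI_{\Na}$ averages $N$ independent terms, the $n$-th distributed as $Y$ given $J=n$. The estimators $\hI_{\Rc}$ and $\hI_{\Nc}$ are built from $W$ in the same two ways. Hence all four are unbiased, with the variances indicated under the braces in
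\begin{equation}
\underbrace{\E[\Var(Y|J)]}_{N\Var(\hI_{\Na})}
\;=\;\underbrace{\Var(Y)}_{N\Var(\hI_{\Ra})}
\;\geq\;\underbrace{\Var(W)}_{N\Var(\hI_{\Rc})}
\;\geq\;\underbrace{\E[\Var(W|J)]}_{N\Var(\hI_{\Nc})}.
\label{eq_chain}
\end{equation}
By Proposition \ref{prop_means}, the three relations are Eq. \eqref{eq_total} with $(T,G)=(Y,J)$, $(Y,\X)$ and $(W,J)$, respectively. \qed

\subsection{Proof of Theorem \ref{theorem_2}}
\label{app_t2}

We apply the theorem just proved to other lists of proposals. Since $N\Var(\hI_{\Rc})=V(\psi)$ and $N\Var(\hI_{\Na})=\frac1N\sum_kV(q_k)$, it says in particular that
\begin{equation}
V\Bigg(\frac1L\sum_{\ell=1}^Lr_\ell\Bigg)\leq\frac1L\sum_{\ell=1}^LV(r_\ell)
\label{eq_convex}
\end{equation}
for every list of proposals $r_1,\ldots,r_L$ with $V(r_\ell)<\infty$.

\begin{proposition}
\label{prop_R2}
$\hI_{\Rb}$ is unbiased and $\Var(\hI_{\Ra})\geq\Var(\hI_{\Rb})$. For $N=2$, the first identity in Eq. \eqref{eq_midpoints} holds.
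\end{proposition}
\pf{Proof:} Given $J_{1:N}$, the schemes $\Ra$ and $\Rb$ are the schemes $\Na$ and $\Nc$ for the list $q_{J_1},\ldots,q_{J_N}$. By Theorem \ref{theorem_1}, both have conditional mean $I$, and the conditional variance of $\Rb$ is at most that of $\Ra$. By Eq. \eqref{eq_total}, their variances are the expectations of these conditional variances, and the inequality follows. For $N=2$, the cases $J_1\neq J_2$, $J_1=J_2=1$ and $J_1=J_2=2$ give
\[
\Var(\hI_{\Rb})=\tfrac12\Var(\hI_{\Nc})+\tfrac18V(q_1)+\tfrac18V(q_2)
=\tfrac12\Var(\hI_{\Nc})+\tfrac12\Var(\hI_{\Na}).
\tag*{$\square$}
\]

\begin{proposition}
\label{prop_N2}
$\hI_{\Nb}$ is unbiased and $\Var(\hI_{\Na})\geq\Var(\hI_{\Nb})\geq\Var(\hI_{\Rc})$. For $N=2$, the second identity in Eq. \eqref{eq_midpoints} holds.
\end{proposition}
\pf{Proof:} The pdf $\lambda_n$ is the average of $q_{J_n}$ over the equally likely values of $J_n$ given $J_{1:n-1}$. In turn, $\psi=\E[q_{J_n}]$ is the average of $\lambda_n$ over the equally likely values of $J_{1:n-1}$. Two applications of Eq. \eqref{eq_convex} give
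\begin{equation}
N\Var(\hI_{\Na})=\E[V(q_{J_n})]\geq\E[V(\lambda_n)]\geq V(\psi)=N\Var(\hI_{\Rc}).
\label{eq_sandwich}
\end{equation}
Given the past $(J_{1:n-1},\X_{1:n-1})$, the index $J_n$ is uniform among the unused ones, so $\X_n$ has pdf $\lambda_n$. By Eq. \eqref{eq_single}, the term $u(\X_n)/\lambda_n(\X_n)$ has conditional mean $I$ and conditional variance $V(\lambda_n)$. It is therefore uncorrelated with the earlier terms, which are functions of the past. Thus $\hI_{\Nb}$ is unbiased and
\[
N\Var(\hI_{\Nb})=\frac1N\sum_{n=1}^N\E[V(\lambda_n)],
\]
and Eq. \eqref{eq_sandwich} gives both inequalities. For $N=2$ we have $\lambda_1=\psi$ and $\lambda_2=q_{J_2}$, so the two summands are the two ends of Eq. \eqref{eq_sandwich}. \qed

\medskip
\pf{Proof of Theorem \ref{theorem_2}.} Propositions \ref{prop_R2} and \ref{prop_N2} give everything except the last assertion, which follows from Eq. \eqref{eq_midpoints} and Theorem \ref{theorem_1}. \qed

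\subsection{Closed-form variances in the running example}
\label{app_example}

Let $\varphi$ be the equally weighted mixture of $k$ copies of $q_N$ and $N-k$ copies of $\pi$. The ratio $u/\varphi$ is constant on $(0,1)$ and on $(1,2)$, and its two values differ by
\[
d_k=\frac{N}{N-k+kN^{-2}}-\frac{N}{N-k+kN^{2}}\geq0.
\]
Every proposal gives these intervals the probabilities $\varepsilon$ and $1-\varepsilon$ in some order, so $u/\varphi$ has variance $\varepsilon(1-\varepsilon)d_k^2$ under each proposal. In $\Nc$ we have $k=1$. In $\Rb$, the number $K$ of copies of $q_N$ is binomial with parameters $N$ and $1/N$. Conditioning on the indexes as in Proposition \ref{prop_R2}, we obtain
\begin{equation}
\Var(\hI_{\Nc})=\frac{\varepsilon(1-\varepsilon)}{N}\,d_1^2,\qquad
\Var(\hI_{\Rb})=\frac{\varepsilon(1-\varepsilon)}{N}\,\E[d_K^2].
\label{eq_example}
\end{equation}
For $N=2$, we have $\varepsilon=\frac15$, $d_1=\frac65$ and $d_2=\frac{15}{4}$. Hence $V(q_1)=0$, $V(q_2)=\varepsilon(1-\varepsilon)d_2^2=\frac94$ and $V(\psi)=\frac14d_1^2=\frac9{25}$. The table in Section \ref{sec_limits} follows from these values and Eqs. \eqref{eq_example} and \eqref{eq_midpoints}.

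\medskip
\pf{Proof of Proposition \ref{prop_counter}.} We have $d_0=0$, and $d_k\to1$ as $N\to\infty$ for each fixed $k\geq1$. Moreover, $d_k\leq N/(N-k)\leq k+1$ for $k<N$, and $d_N\leq N^2$. The probability $P(K=k)$ is at most $1/k!$ and tends to $e^{-1}/k!$. The terms of $\E[d_K^2]=\sum_kP(K=k)\,d_k^2$ are thus bounded by the summable sequence $(k+1)^4/k!$, and dominated convergence gives
\[
\frac{\Var(\hI_{\Rb})}{\Var(\hI_{\Nc})}=\frac{\E[d_K^2]}{d_1^2}\longrightarrow\sum_{k\geq1}\frac{e^{-1}}{k!}=1-e^{-1}.
\tag*{$\square$}
\]

\end{document}
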